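# OPTIMAL PURSUIT UNDER AN ERROR BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pursuit driven by an error budget adds atoms until its residual is small enough. This paper determines how many atoms an efficient pursuit has to spend. Suppose that $K$ unit-norm atoms suffice, and that the eigenvalues of the Gram matrix are at least $1-\delta$. We give a polynomial-time stagewise algorithm that meets the same budget with $\lceil K/(1-\delta)\rceil+2$ atoms, and prove that every smaller factor is NP-hard to achieve. For redundant dictionaries, where the eigenvalue bound holds only on sets of about $tK$ atoms with $t\ge2$, the factor becomes $1/(1-\frac{t}{t-1}\delta)$. This too is optimal, under a hardness conjecture for sparse PCA. We also answer a question of Giryes and Elad about stagewise SP and CoSaMP. No fixed budget makes them near-oracle denoisers, but a penalized choice of the stage does.

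## 1. INTRODUCTION

Consider the estimation of a signal $\mathbf y_0\in\mathbb R^m$ from $\mathbf y=\mathbf y_0+\mathbf e$, where $\mathbf e$ is white Gaussian noise of known variance $\sigma^2$. The sparse model describes $\mathbf y_0$ as a combination of a few columns, or atoms, of a dictionary $\mathbf D\in\mathbb R^{m\times n}$, so that

$$\mathbf y=\mathbf D\mathbf x+\mathbf e \tag{1.1}$$

with a $K$-sparse $\mathbf x$. Throughout, the atoms have unit $\ell_2$ norm.

Giryes and Elad [1] showed that CoSaMP [2], Subspace Pursuit (SP) [3] and Iterative Hard Thresholding (IHT) [4] denoise almost as well as an oracle, provided that they are told $K$. Since $K$ is seldom available, they proposed stagewise versions, in which the cardinality grows until the residual meets an error budget. They left the denoising performance of these versions open.

Any such method is an attempt to solve

$$\min_{\mathbf x}\|\mathbf x\|_0\quad\text{subject to}\quad\|\mathbf y-\mathbf D\mathbf x\|\le\varepsilon . \tag{1.2}$$

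Each unnecessary atom lets more noise into the estimate. The basic question is therefore how close an efficient algorithm can come to the optimal cardinality in (1.2), without enlarging the budget.

Our main result gives the exact factor. Let $K$ be the optimal cardinality, let $s\ge2K$, and assume that $\|\mathbf D\mathbf v\|^2\ge(1-\delta)\|\mathbf v\|^2$ for all $(s+2)$-sparse $\mathbf v$. We construct a polynomial-time algorithm, which knows none of $K$, $s$ and $\delta$, that meets the budget with at most

$$\left\lceil\frac K\alpha\right\rceil+2\ \text{ atoms},\qquad \alpha=1-\frac{s}{s-K}\,\delta, \tag{1.3}$$

whenever $\alpha>0$. No upper isometry bound is needed, and $\mathbf y$ is arbitrary. For $s=\infty$ the factor is $1/(1-\delta)$, and we prove that improving it is NP-hard, for every $\delta\in(0,1)$. For finite $s/K$, we prove that $1/\alpha$ is optimal under a conjecture on sparse PCA. Under the same conjecture, no constant factor is possible once $\alpha\le0$.

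We then return to the algorithms of [1]. Under a constant isometry condition, stagewise SP and CoSaMP recover every $K$-sparse vector at iteration $K$. With a fixed budget their squared denoising error can be of order $\sigma^2\sqrt m$ or more, even for $K=1$. A penalized choice of the stage removes this term.

Section 2 reviews earlier work. Section 3 presents the algorithm and proves (1.3), and Section 4 proves the matching lower bounds. Section 5 analyzes the original stagewise algorithms, Section 6 derives the denoising guarantees, and Section 7 concludes.

## 2. BACKGROUND

The Restricted Isometry Property (RIP) constant $\delta_s$ is the smallest number for which

$$(1-\delta_s)\|\mathbf v\|^2\le\|\mathbf D\mathbf v\|^2\le(1+\delta_s)\|\mathbf v\|^2 \tag{2.1}$$

holds for all $s$-sparse $\mathbf v$. We write $\delta_s^-$ for the smallest constant in the left inequality alone. Thus $1-\delta^-_\infty$ is the least eigenvalue of $\mathbf G=\mathbf D^T\mathbf D$. We also put

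$$f(\mathbf x)=\|\mathbf y-\mathbf D\mathbf x\|^2,\qquad E_K(\mathbf y)=\min_{\|\mathbf z\|_0\le K}\|\mathbf y-\mathbf D\mathbf z\|^2 .$$

For an index set $A$, its indicator vector is $\mathbf 1_A$, and $\mathbf P_A$ is the projection onto the span of its atoms.

An oracle that knows the support in (1.1) has mean squared error $K\sigma^2$. The guarantees in [1] exceed this by a constant times $\log n$. They assume $\delta_{3K}\le0.139$ for SP and $\delta_{4K}\le0.1$ for CoSaMP.

Natarajan [5] proved that (1.2) is NP-hard. He also showed that, for linearly independent atoms, greedy selection uses $O(K'\log(\|\mathbf y\|/\varepsilon)/(1-\delta_\infty^-))$ atoms, where $K'$ is optimal for the halved budget. Das and Kempe [6] analyzed greedy selection through restricted eigenvalues. Two later methods reach the error $E_K(\mathbf y)$, up to any tolerance, with no logarithmic loss in cardinality. Axiotis and Sviridenko [7] use $O(K/(1-\delta^-))$ atoms. Liu and Barber [8] use about $(2\kappa-1)K$ atoms, where $\kappa$ is the ratio of the upper and lower restricted eigenvalues, and show that this is optimal within a class of thresholding algorithms.

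On the negative side, (1.2) is very hard to approximate for unrestricted dictionaries [9]. Efficient estimators with exactly $K$ atoms must also pay for a small restricted eigenvalue [10]. The closest lower bound is due to Lin, Mirrokni and Woodruff [11]. Assuming a Small-Set Expansion hypothesis, they exclude $O(\kappa^{1-c}K)$ atoms for every $c>0$. Our Theorem 4.2 concerns the one-sided parameter of [5, 6] rather than $\kappa$. For this parameter it gives the exact factor and assumes only P $\ne$ NP.

Regarding iteration counts, Orthogonal Matching Pursuit recovers $K$-sparse vectors in $O(K)$ steps under a constant RIP [12]. It can fail to do so in $K$ steps when $\delta_{K+1}=1/\sqrt K$ [13]. Graded Hard Thresholding Pursuit [14], a close relative of stagewise SP, has a uniform guarantee after a constant multiple of $K$ steps.

Several of our tools are borrowed. The penalty of Section 3 is built from the $k$-support norm [15], and appears in Boolean relaxations [16] and quadratic envelopes [17] of sparse regression. Its proximal map is firm thresholding [18]. Our pruning step is a deterministic form of Tillé's elimination sampling [19]. Lemma 3.2 sharpens transfer inequalities based on Maurey's argument, such as the one in [20].

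## 3. ERROR-BUDGET GUARANTEES

We begin with a measure of how costly a vector is to sparsify. For an integer $k\ge1$, let

$$V_k(\mathbf x)=\min\Big\{\sum_{i:\,x_i\ne0}x_i^2\Big(\frac1{p_i}-1\Big):\ \mathbf p\in[0,1]^n,\ \sum_ip_i\le k\Big\}. \tag{3.1}$$

The sum is the variance incurred by keeping entry $i$ with probability $p_i$ and dividing it by $p_i$. The function $V_k$ vanishes on $k$-sparse vectors. Moreover, $V_k+\|\cdot\|^2$ is convex, because $x^2/p$ is jointly convex. Replacing $p_i$ by $\min(1,jp_i/k)$ shows that

$$V_j(\mathbf x)\le\frac kj\,V_k(\mathbf x)\qquad(j\ge k). \tag{3.2}$$

For $1\le j<\|\mathbf x\|_0$, define the *level* $U_j(\mathbf x)$ as the unique $U>0$ with $\sum_i\min(1,|x_i|/U)=j$. The numbers $p_i=\min(1,|x_i|/U_j)$ sum to $j$, and each minimizes $x_i^2(1/p_i-1)+U_j^2p_i$ over $[0,1]$. Hence they attain $V_j$. Comparing them with a minimizer for $V_{j-1}$ gives

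$$U_j(\mathbf x)^2\le V_{j-1}(\mathbf x)-V_j(\mathbf x)\qquad(2\le j<\|\mathbf x\|_0). \tag{3.3}$$

We prune a vector one entry at a time. Given an objective $q$ and a vector $\mathbf x$ with $j+1$ non-zeros, set $U=U_j(\mathbf x)$ and $B=\{i:0<|x_i|<U\}$. Raise all entries in $B$ to magnitude $U$, keeping their signs. Then zero the entry in $B$ whose removal gives the smallest value of $q$. We call this a *level-and-drop* step.

**Lemma 3.1** *Let $q(\mathbf x)$ be $\mathbf x^T\mathbf H\mathbf x$ plus an affine function, with $\mathbf H$ symmetric. Suppose that $H_{ii}-\mathbf b^T\mathbf H\mathbf b\le c$ for all $i$ and all $\mathbf b$ with $\|\mathbf b\|_1=1$. For every $\mathbf x$ and $\ell\ge2$, repeated level-and-drop steps produce an $\ell$-sparse $\mathbf x'$ with*

$$q(\mathbf x')\le q(\mathbf x)+c\,V_{\ell-1}(\mathbf x). \tag{3.4}$$

*Proof:* Taking $\mathbf b=\mathbf 1_{\{i\}}$ shows that $c\ge0$, so we may assume $\|\mathbf x\|_0>\ell$. Consider one step, and put $r_i=1-|x_i|/U$ for $i\in B$. By the definition of $U$, these numbers sum to one.

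If the dropped index is drawn with probabilities $r_i$, the new vector has mean $\mathbf x$. Its covariance is $U^2(\operatorname{diag}(\mathbf r)-\mathbf b\mathbf b^T)$, where $b_i=r_i\operatorname{sign}(x_i)$ on $B$, and both $\mathbf r$ and $\mathbf b$ vanish elsewhere. The expected increase of $q$ is therefore

$$U^2\Big(\sum_ir_iH_{ii}-\mathbf b^T\mathbf H\mathbf b\Big)\le cU^2,$$

and the best choice does at least as well.

The step preserves the $\ell_1$ mass on $B$, since $(|B|-1)U=\sum_B|x_i|$, and it leaves those entries at most $U$ in magnitude. Thus $\sum_i\min(1,|x_i|/W)$ is unchanged for every $W\ge U$. All later steps consequently use the levels of the original vector. The total increase is at most $c\sum_{j=\ell}^{\|\mathbf x\|_0-1}U_j(\mathbf x)^2$, and (3.3) gives (3.4). □

For $q=f$ we may take $c=1$, because $\mathbf G$ is positive semidefinite with unit diagonal. The lemma has a second use: it extends the lower RIP to vectors that are not sparse.

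**Lemma 3.2** *Let $s\ge2K$ and $\delta^-_{s+2}\le\delta$. For every $\mathbf x$ and every $K$-sparse $\mathbf z$,*

$$\|\mathbf D(\mathbf x-\mathbf z)\|^2\ge(1-\delta)\|\mathbf x-\mathbf z\|^2-\frac{\delta K}{s-K}\,V_K(\mathbf x). \tag{3.5}$$

*Proof:* The case $s=\infty$ is immediate. Otherwise, let $\mathbf H=\mathbf G-(1-\delta)\mathbf I$. Its diagonal entries equal $\delta$, and its quadratic form is non-negative on $(s+2)$-sparse vectors.

Given $\|\mathbf b\|_1=1$, let $\mathbf w$ be the sum of $s+2$ independent vectors, each equal to $\operatorname{sign}(b_i)\mathbf 1_{\{i\}}$ with probability $|b_i|$. Then

$$0\le\mathbb E\,\mathbf w^T\mathbf H\mathbf w=(s+2)\delta+(s+2)(s+1)\,\mathbf b^T\mathbf H\mathbf b .$$

Hence Lemma 3.1 applies to $q(\mathbf x)=(\mathbf x-\mathbf z)^T\mathbf H(\mathbf x-\mathbf z)$ with $c=\delta(s+2)/(s+1)$. Prune $\mathbf x$ to $s-K+2$ entries. The result $\mathbf x'$ has $q(\mathbf x')\ge0$, since $\mathbf x'-\mathbf z$ is $(s+2)$-sparse. Using (3.2),

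$$q(\mathbf x)\ge-c\,V_{s-K+1}(\mathbf x)\ge-\frac{cK}{s-K+1}V_K(\mathbf x)\ge-\frac{\delta K}{s-K}V_K(\mathbf x).\qquad\square$$

By Lemma 3.1, it remains to find a vector for which $f+V_{\ell-1}$ is small. We use an IHT-like iteration, with the hard threshold replaced by

$$F_{k,\gamma}(\mathbf b)=\arg\min_{\mathbf x}\ n\|\mathbf x-\mathbf b\|^2+\gamma V_k(\mathbf x),\qquad0<\gamma<1. \tag{3.6}$$

The objective is strictly convex. If $\mathbf b$ is $k$-sparse, the minimizer is $\mathbf b$. Otherwise, with $\omega=\gamma/n$, it is

$$x_i=\operatorname{sign}(b_i)\min\Big\{|b_i|,\ \frac{(|b_i|-\omega U)_+}{1-\omega}\Big\}, \tag{3.7}$$

where $U$ is chosen so that $\sum_i\min(1,|x_i|/U)=k$. To see this, insert (3.1) into (3.6), attach the multiplier $\gamma U^2$ to the constraint $\sum_i p_i\le k$, and minimize each coordinate separately. The equation for $U$ is monotone and piecewise affine in $1/U$, so it is solved by sorting.

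---

**Algorithm 1** Stagewise Firm Thresholding

**Require:** $\mathbf D$, $\mathbf y$, a tolerance $\zeta>0$, and a halting rule such as $f(\mathbf x^\ell)\le\varepsilon^2$.

**Ensure:** An $\ell$-sparse vector $\mathbf x^\ell$ for each stage $\ell$ reached.

Set $\ell=0$ and $\mathbf x^0=\mathbf 0$. **While** $\ell<n$ and the halting rule is not met:

1. Set $\ell=\ell+1$, $h=1/(3\ell^2)$ and $N=\lceil(n+1)h^{-2}\log(2+\|\mathbf y\|^2/\zeta)\rceil$.
2. **For** each $k\in\{1,\dots,\ell-1\}$ and $\gamma\in\{h,2h,\dots,1-h\}$:
   - Threshold: from $\mathbf u^0=\mathbf 0$, compute $\mathbf u^{j+1}=F_{k,\gamma}\big(\mathbf u^j+\frac1n\mathbf D^T(\mathbf y-\mathbf D\mathbf u^j)\big)$ for $j<N$.
   - Select the iterate that minimizes $f+V_{\ell-1}$.
   - Prune it to at most $\ell$ entries by level-and-drop with $q=f$.
   - Record the least-squares fit on the remaining support.
3. Let $\mathbf x^\ell$ minimize $f$ among $\mathbf x^{\ell-1}$ and the recorded fits. If $\ell=n$, take $\mathbf x^n=\mathbf D^\dagger\mathbf y$.

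---

The next theorem shows that this algorithm matches an exhaustive search over all supports of size $K$.

**Theorem 3.3** *Let $1\le K\le n$, $2K\le s\le\infty$ and $\delta^-_{s+2}\le\delta$. Suppose that $\alpha=1-\delta s/(s-K)>0$, and put $\ell_K=\min\{n,\lceil K/\alpha\rceil+2\}$. Then, for every $\mathbf y$ and every stage $\ell\ge\ell_K$,*

$$\|\mathbf y-\mathbf D\mathbf x^\ell\|^2\le E_K(\mathbf y)+\zeta. \tag{3.8}$$

*If $\mathbf G$, $\mathbf D^T\mathbf y$ and $\|\mathbf y\|^2$ are rational, $\zeta$ can be chosen so that the algorithm runs in polynomial time and (3.8) holds without the term $\zeta$. In particular, any budget that can be met with $K$ atoms is met by stage $\ell_K$.*

*Proof:* The case $\ell=n$ is clear, so let $\ell\ge K/\alpha+2$. Write $E=E_K(\mathbf y)$, and let the $K$-sparse vector $\mathbf z$ attain it. Put $\alpha_0=K/(\ell-1)$ and $d=\delta K/(s-K)=1-\delta-\alpha$. Then

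$$\alpha-\alpha_0\ge\frac K{\ell-2}-\frac K{\ell-1}\ge3h .$$

The inner loop therefore includes $k=K$ together with some $\gamma\in[1-\delta-2h,\,1-\delta-h]$. This value satisfies $\gamma-d\ge\alpha_0+h$. Consider this run, and let $\Phi=f+\gamma V_K$.

Let $\mathbf u$ and $\mathbf u^+$ be consecutive iterates. Since $\|\mathbf G\|\le n$, the function

$$f(\mathbf u)+\nabla f(\mathbf u)^T(\mathbf x-\mathbf u)+n\|\mathbf x-\mathbf u\|^2+\gamma V_K(\mathbf x)$$

lies between $\Phi(\mathbf x)$ and $\Phi(\mathbf x)+n\|\mathbf x-\mathbf u\|^2$. Its minimizer is $\mathbf u^+$. With $\mathbf v=\mathbf z-\mathbf u$ and $\theta\in[0,1]$, we obtain

$$\Phi(\mathbf u^+)\le\Phi(\mathbf u+\theta\mathbf v)+n\theta^2\|\mathbf v\|^2. \tag{3.9}$$

Now $\Phi$ is the sum of the quadratic $f-\gamma\|\cdot\|^2$ and a convex function, and $\Phi(\mathbf z)=E$. Together with Lemma 3.2, this gives

$$\begin{aligned}\Phi(\mathbf u+\theta\mathbf v)&\le(1-\theta)\Phi(\mathbf u)+\theta E-\theta(1-\theta)\big(\|\mathbf D\mathbf v\|^2-\gamma\|\mathbf v\|^2\big)\\&\le(1-\theta)\Phi(\mathbf u)+\theta E+\theta d\,V_K(\mathbf u)-\theta(1-\theta)h\|\mathbf v\|^2 .\end{aligned}$$

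Choose $\theta=h/(n+h)$, so that the last term cancels the last term of (3.9). With $g=f+\alpha_0V_K-E$, we arrive at

$$\Phi(\mathbf u^+)\le\Phi(\mathbf u)-\theta\big(g(\mathbf u)+hV_K(\mathbf u)\big). \tag{3.10}$$

We claim that some iterate has $g\le\zeta$. Otherwise $g>0$ at every iterate, so that $g+hV_K\ge h(g+V_K)\ge h(\Phi-E)$ there. Then (3.10) yields

$$g(\mathbf u^N)\le\Phi(\mathbf u^N)-E\le(1-\theta h)^N\|\mathbf y\|^2\le\zeta,$$

a contradiction. By (3.2) we have $V_{\ell-1}\le\alpha_0V_K$, so the selected iterate satisfies $f+V_{\ell-1}\le E+\zeta$. Lemma 3.1 with $c=1$ proves (3.8).

For rational data, both $f(\mathbf x^\ell)$ and $E$ are least-squares errors, and hence ratios of Gram determinants of polynomial bit length. Distinct numbers of this kind differ by at least $2^{-L}$, where $L$ is polynomial in the input size. Taking $\zeta=2^{-L-1}$ forces $f(\mathbf x^\ell)\le E$, and keeps $N$ polynomial. Each thresholding or pruning step acts as an affine map with coefficients of polynomial bit length, so bit lengths grow only additively. □

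For example, under the condition $0.139$ used for SP in [1], taken at order $3K+2$, at most $1.27K+3$ atoms match the best $K$ atoms. The factor remains finite whenever $\delta^-_{3K+2}<2/3$. If $s$ is taken near $\ell+K$, it is about $2/(1-\delta)-1$. This is the factor of [8] with the upper restricted eigenvalue replaced by one.

## 4. LIMITS OF EFFICIENT PURSUIT

We now show that the factor $1/\alpha$ cannot be improved. For $s=\infty$ we use Smooth Label Cover, which was applied to other geometric problems in [21, 22].

An instance consists of a regular graph, finite sets $\mathcal A$ and $\mathcal B$, and a map $\pi_{e,v}:\mathcal A\to\mathcal B$ for each endpoint $v$ of each edge $e$. A labeling $(a_v)$ of the vertices by elements of $\mathcal A$ satisfies the edge $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. The instance is *$\xi$-smooth* if, for every vertex $v$ and all labels $a\ne a'$, at most a $\xi$ fraction of the edges at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.

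**Theorem 4.1 ([21], in the form stated in [22])** *For every $\xi>0$ there are label sets of constant size for which it is NP-hard to distinguish between the following two cases for a $\xi$-smooth instance: some labeling satisfies all edges, or no labeling satisfies more than a $\xi$ fraction of them.*

**Theorem 4.2** *Fix $\delta\in(0,1)$ and $1\le\rho<1/(1-\delta)$. Given $K$, $\varepsilon$, $\mathbf y$ and a dictionary with unit-norm atoms and $\delta^-_\infty\le\delta$, it is NP-hard to distinguish between the following two cases: the budget in (1.2) can be met with $K$ atoms, or it cannot be met with $\rho K$ atoms.*

*Proof:* After decreasing $\delta$ slightly we may assume that it is rational. Put $\lambda=1-\delta$, and choose a rational $0<\eta<\min(\delta,1/3)$ such that

$$\frac{\rho}{1-3\eta}+3\eta<\frac1{\lambda+\eta}. \tag{4.1}$$

Let $M=\eta^{-4}(\rho+1/(\lambda\eta))$ and $\xi=\eta/M^4$. Take an instance from Theorem 4.1, with $K$ vertices and degree $\Delta$.

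*Construction.* There is one atom for each pair of a vertex $v$ and a label $a$. Let $\mathbf x_v$ be the block of coefficients at $v$, and let $m_v$ be their sum. Let $\Pi_{e,v}\mathbf x_v\in\mathbb R^{\mathcal B}$ be obtained by summing the coefficients over each preimage of $\pi_{e,v}$. Define

$$Q(\mathbf x)=\frac1\Delta\sum_{e=uv}\|\Pi_{e,u}\mathbf x_u-\Pi_{e,v}\mathbf x_v\|^2,$$

$$f(\mathbf x)=\lambda\|\mathbf x\|^2+(\delta-\eta)Q(\mathbf x)+\eta\sum_v(1/\eta-m_v)^2. \tag{4.2}$$

This is a sum of squares of affine functions, so it equals $\|\mathbf y-\mathbf D\mathbf x\|^2$ for explicit $\mathbf D$ and $\mathbf y$ with rational inner products. The Gram matrix has diagonal $\lambda+(\delta-\eta)+\eta=1$, and its eigenvalues are at least $\lambda$. Set $\varepsilon^2=K/\eta-K/(\lambda+\eta)$. Meeting the budget means that

$$\Gamma(\mathbf x):=\sum_v(2m_v-\eta m_v^2)-\lambda\|\mathbf x\|^2-(\delta-\eta)Q(\mathbf x)\ \ge\ \frac K{\lambda+\eta}. \tag{4.3}$$

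*Satisfiable instances.* Give the coefficient $1/(\lambda+\eta)$ to the $K$ atoms of a satisfying labeling. Then $Q=0$, and (4.3) holds with equality.

*Unsatisfiable instances.* Suppose that a $\rho K$-sparse $\mathbf x$ satisfies (4.3). Since $2m_v-\eta m_v^2\le1/\eta$, we have $\|\mathbf x\|^2\le K/(\lambda\eta)$. Call a vertex *heavy* if $\|\mathbf x_v\|_0>M$ or $\|\mathbf x_v\|^2>M$. At most $\eta^4K$ vertices are heavy, and all the others have $\|\mathbf x_v\|_1\le M$.

Call an edge *light* if neither endpoint is heavy. Call a vertex *clean* if it is not heavy and at most an $\eta^2$ fraction of its edges lead to heavy vertices. By regularity, at most $2\eta^2K$ vertices are not clean.

We bound $Q$ from below by keeping only the light edges and expanding the squares. At a clean vertex $v$, smoothness shows that at least a $1-\eta^2-\xi M^2\ge1-2\eta$ fraction of the edges are light and have $\pi_{e,v}$ injective on the support of $\mathbf x_v$. On these edges, $\|\Pi_{e,v}\mathbf x_v\|=\|\mathbf x_v\|$.

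On a light edge, the inner product $\langle\Pi_{e,u}\mathbf x_u,\Pi_{e,v}\mathbf x_v\rangle$ has magnitude at most $M^2$. If it is non-zero, then choosing a uniformly random label from each non-empty support satisfies that edge with probability at least $M^{-2}$. Hence at most a $\xi M^2$ fraction of the $K\Delta/2$ edges are light and have a non-zero inner product. It follows that

$$Q(\mathbf x)\ge(1-2\eta)\sum_{v\text{ clean}}\|\mathbf x_v\|^2-\xi M^4K .$$

The last term equals $\eta K$. The vertices that are not clean contribute at most $2\eta K$ to the first sum in (4.3). Also, $\lambda+(\delta-\eta)(1-2\eta)\ge1-3\eta$ and $m_v^2\le\|\mathbf x_v\|_0\|\mathbf x_v\|^2$. Therefore

$$\Gamma(\mathbf x)\le3\eta K+\sum_{v\text{ clean}}\big(2m_v-(1-3\eta)\|\mathbf x_v\|^2\big)\le3\eta K+\frac{\|\mathbf x\|_0}{1-3\eta}.$$

By (4.1), this contradicts (4.3). □

For finite $s$ the factor in (1.3) is larger than $1/(1-\delta)$. We are not able to prove that the increase is necessary from P $\ne$ NP alone. We derive it from the following average-case assumption.

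**Conjecture 4.3 (sparse PCA with a negative spike)** *For every $\theta\in(0,1)$ there are sizes $m$ and $n$, polynomial in $K$, with $n/K\to\infty$ and $m/(K\log n)\to\infty$, for which the following holds. Given $m$ independent samples of $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ in $\mathbb R^n$, no randomized polynomial-time test distinguishes, with vanishing error, between $\boldsymbol\Sigma=\mathbf I$ and $\boldsymbol\Sigma=\mathbf I-\frac\theta K\mathbf 1_S\mathbf 1_S^T$, where $S$ is a uniformly random set of size $K$.*

The problem is believed to be hard when $m\ll K^2\ll n$. Closely related versions are studied in [23, 24, 25], and the idea of reducing them to sparse regression comes from [24, 25].

**Theorem 4.4** *Assume Conjecture 4.3. Fix $t\ge2$, $\delta\in(0,1)$ and $\rho\ge1$ such that $\rho\,(1-\frac t{t-1}\delta)<1$. Consider the instances with $\delta^-_{\lceil tK\rceil+2}\le\delta$ whose budget can be met with $K$ atoms. No polynomial-time algorithm meets the budget with $\rho K$ atoms on all of them.*

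*Proof:* Choose $\theta\in(0,1)$ with $\theta(1-1/t)<\delta$ and $1-\theta<1/\rho$, and fix $c\in(1-\theta,1/\rho)$. Let the rows of $\mathbf Z$ be the samples, put $B=\sqrt K$, and define

$$\mathbf D=\begin{bmatrix}\mathbf Z/\sqrt m\\ \sqrt{B/K}\,\mathbf 1^T\end{bmatrix},\qquad\mathbf y=\begin{bmatrix}\mathbf 0\\ \sqrt{BK}\end{bmatrix},\qquad\varepsilon^2=cK .$$

Apply the standard bounds on Gaussian singular values, with a union bound over supports. For any fixed $C$, with probability tending to one, $\|\mathbf Z\mathbf x\|^2/m=(1+o(1))\,\mathbf x^T\boldsymbol\Sigma\mathbf x$ uniformly over $CK$-sparse $\mathbf x$. In particular the atoms have norm $1+o(1)$. Normalizing them does not change the attainable errors, and changes $\delta^-$ by $o(1)$. Rounding to polynomially many bits is harmless as well, since all comparisons below have slack.

If $\boldsymbol\Sigma=\mathbf I$, every $\rho K$-sparse $\mathbf x$ with $\mathbf 1^T\mathbf x=b$ satisfies

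$$f(\mathbf x)\ge(1-o(1))\Big(\frac{b^2}{\rho K}+\frac BK(K-b)^2\Big)\ge(1-o(1))\frac K{\rho+1/B}>\varepsilon^2 .$$

In the spiked case, $f(\mathbf 1_S)=(1-\theta+o(1))K<\varepsilon^2$. To check the lower RIP, let $\mathbf x$ be supported on a set $T$ of size $s'=\lceil tK\rceil+2$. Put $k=|S\cap T|\le K\le s'/2$. The vector $\mathbf 1_{S\cap T}-\frac k{s'}\mathbf 1_T$ has squared norm $k(1-k/s')\le K(1-K/s')$. Consequently

$$\frac{(\mathbf 1_S^T\mathbf x)^2}K\le\Big(\sqrt{1-K/s'}\,\|\mathbf x\|+\frac{|\mathbf 1^T\mathbf x|}{\sqrt K}\Big)^2\le\frac B{B-1}\Big(1-\frac K{s'}\Big)\|\mathbf x\|^2+\frac BK(\mathbf 1^T\mathbf x)^2 .$$

The last row of $\mathbf D$ compensates for the last term, so $\|\mathbf D\mathbf x\|^2\ge(1-\theta(1-1/t)-o(1))\|\mathbf x\|^2$. Thus $\delta^-_{s'}\le\delta$ for large $K$.

Running the supposed algorithm within its time bound, and checking its output, would distinguish the two cases. □

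When $\delta\ge1-1/t$, the theorem applies to every $\rho$. Under the conjecture, $\delta^-_{tK}=1-1/t$ is therefore the boundary beyond which no constant factor can be guaranteed.

## 5. THE ORIGINAL STAGEWISE ALGORITHMS

Algorithm 1 spends many iterations on each stage. The methods of [1] spend only one, and we now show that this is enough when the two-sided RIP constant is small.

We take their growth rate to be one. Starting from $\mathbf x^0=\mathbf 0$ and $T^0=\emptyset$, iteration $\ell$ proceeds as follows.

1. Select the $\ell$ (StSP) or $2\ell$ (StCoSaMP) entries of $\mathbf D^T(\mathbf y-\mathbf D\mathbf x^{\ell-1})$ of largest magnitude. We break ties in favor of new atoms.
2. Merge them with $T^{\ell-1}$ to form $\tilde T$, and compute the least-squares fit $\mathbf x_p$ on $\tilde T$.
3. Let $T^\ell$ index the $\ell$ largest entries of $\mathbf x_p$. Then $\mathbf x^\ell$ is the restriction of $\mathbf x_p$ to $T^\ell$ (StCoSaMP), or the least-squares fit on $T^\ell$ (StSP).

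**Theorem 5.1** *Let $4K\le n$ and $\delta_{4K}\le1/55$. For any $\mathbf y$ and any $K$-sparse $\mathbf z$, put $\mathbf r=\mathbf y-\mathbf D\mathbf z$ and $\nu=\max_{|A|\le4K}\|\mathbf D_A^T\mathbf r\|$. Then both algorithms satisfy*

$$\|\mathbf x^K-\mathbf z\|\le11\nu,\qquad f(\mathbf x^K)\le f(\mathbf z)+150\max_{|A|\le4K}\|\mathbf P_A\mathbf r\|^2. \tag{5.1}$$

*In particular, if $\mathbf y=\mathbf D\mathbf z$ then $\mathbf x^K=\mathbf z$.*

*Proof:* Write $\delta=\delta_{4K}$. The RIP gives $\|((\mathbf G-\mathbf I)\mathbf v)_A\|\le\delta\|\mathbf v\|$ whenever $|A\cup\operatorname{supp}\mathbf v|\le4K$. If $\mathbf x$ is the least-squares fit on a set $A$ with $|A|\le3K$, the normal equations read $(\mathbf G(\mathbf x-\mathbf z))_A=\mathbf D_A^T\mathbf r$. Hence

$$\|\mathbf x-\mathbf z\|\le\frac{\|\mathbf z_{A^c}\|+\nu}{1-\delta}. \tag{5.2}$$

Let $Z_\ell$ index the $\ell$ largest entries of $\mathbf z$, and let $\tau_\ell=\|\mathbf z_{Z_\ell^c}\|$. We prove by induction that $\|\mathbf x^\ell-\mathbf z\|\le11(\tau_\ell+\nu)$ for $\ell\le K$. The case $\ell=0$ is trivial. For the inductive step, write $Z=Z_\ell$, $b=\tau_\ell+\nu$ and $\mu=\|\mathbf z_{\tilde T^c}\|$.

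Outside $T^{\ell-1}$, the correlations equal $\mathbf z+\mathbf w$, where $\mathbf w=(\mathbf G-\mathbf I)(\mathbf z-\mathbf x^{\ell-1})+\mathbf D^T\mathbf r$. By the induction hypothesis, the norm of $\mathbf w$ on any $2K$ entries is at most $W=\frac15(\tau_{\ell-1}+\nu)+\nu$.

The set $\tilde T$ contains a set $J$ of $\ell$ largest correlations outside $T^{\ell-1}$. Since $|J\setminus Z|\ge|Z\setminus\tilde T|$, comparing the correlations on these two sets gives $\|\mathbf z_{Z\setminus\tilde T}\|\le\|\mathbf z_{J\setminus Z}\|+\sqrt2\,W$. The sets $J\setminus Z$ and $(Z\cup\tilde T)^c$ are disjoint subsets of $Z^c$, so

$$\mu\le\tau_\ell+\sqrt2\,W. \tag{5.3}$$

If $Z\subseteq\tilde T$, then $\mu\le\tau_\ell$. Otherwise $\mu$ is at least the $\ell$-th largest magnitude in $\mathbf z$, which implies $\tau_{\ell-1}\le\tau_\ell+\mu$. Then (5.3) gives $\mu\le\sqrt2\,b+\frac{\sqrt2}5(b+\mu)$. In both cases $\mu\le3b$.

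By (5.2), $\|\mathbf x_p-\mathbf z\|\le4b/(1-\delta)$. The restriction of $\mathbf x_p$ to $T^\ell$ is at least as close to $\mathbf x_p$ as $\mathbf z_Z$ is. Its distance from $\mathbf z$ is thus at most $\tau_\ell+2\|\mathbf x_p-\mathbf z\|\le9.2b$. For StSP, a second use of (5.2) gives $10.2b/(1-\delta)\le11b$. This completes the induction.

Since $\tau_K=0$, the first claim follows. For the second, expand the square to get $f(\mathbf x^K)-f(\mathbf z)\le(121(1+\delta)+22)\nu^2$, and use $\nu^2\le(1+\delta)\max_A\|\mathbf P_A\mathbf r\|^2$. □

## 6. DENOISING GUARANTEES

We first show that the guarantee sought in [1] fails for a fixed budget, however that budget is tuned. The reason is that $\|\mathbf e\|^2$ fluctuates by about $\sigma^2\sqrt m$. The same effect is known for residual-based stopping of other methods [26, 27].

**Proposition 6.1** *Let $\mathbf D=\mathbf I$ with $m$ large, and fix any budget $\varepsilon$. There is an $\mathbf x$ with $\|\mathbf x\|_0\le1$ for which stagewise SP, CoSaMP and IHT satisfy, with probability at least $1/10$,*

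$$\|\mathbf D(\hat{\mathbf x}-\mathbf x)\|^2\ge|\varepsilon^2-m\sigma^2|+\sigma^2\sqrt m .$$

*Proof:* Take $\sigma=1$. At stage $\ell$, all three methods keep the $\ell$ largest entries of $\mathbf y$.

If $\varepsilon^2<m$, take $\mathbf x=\mathbf 0$. The error is at least $\|\mathbf e\|^2-\varepsilon^2$, and the probability that $\|\mathbf e\|^2\ge m+\sqrt m$ tends to a limit above $0.23$.

If $\varepsilon^2\ge m$, take $x_1=(\varepsilon^2-m+\sqrt m)^{1/2}$. When $e_1\le0$ and $\|\mathbf e\|^2\le m-\sqrt m$, the budget is met by $\hat{\mathbf x}=\mathbf 0$. The probability of this event tends to a limit above $0.11$. □

With the budget factor $1.1$ suggested in [1], the error in this example exceeds $0.21\,m\sigma^2$. To avoid the loss, we compare the stages with one another, so that the fluctuation of $\|\mathbf e\|^2$ cancels.

Let $\Lambda(j)=j(1+\log(n/j))$ for $1\le j\le n$, with $\Lambda(0)=0$ and $\Lambda(j)=n$ for $j>n$. This function is non-decreasing and subadditive. The *penalized rule* returns the iterate that minimizes

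$$f(\mathbf x^\ell)+40\sigma^2\Lambda(\ell), \tag{6.1}$$

over $\ell\le n$ for Algorithm 1, and over $\ell\le n/4$ for StSP and StCoSaMP. In Algorithm 1 we take $\zeta=\sigma^2$.

**Theorem 6.2** *Let $\mathbf y=\mathbf y_0+\mathbf e$ with $\mathbf y_0$ arbitrary, and let $a\ge1$. With probability at least $1-3\exp(-a)$, the following hold.*

*(i) Algorithm 1 with the penalized rule satisfies, for every $K$ covered by Theorem 3.3,*

$$\|\mathbf D\hat{\mathbf x}-\mathbf y_0\|^2\le3E_K(\mathbf y_0)+\sigma^2\big(160\Lambda(\ell_K)+34a\big).$$

*(ii) StSP and StCoSaMP with the penalized rule satisfy, for an absolute constant $C$ and every $K$ covered by Theorem 5.1,*

$$\|\mathbf D\hat{\mathbf x}-\mathbf y_0\|^2\le C\big(E_K(\mathbf y_0)+\sigma^2\Lambda(K)+\sigma^2a\big).$$

*(iii) If $E_K(\mathbf y_0)=0$ for a $K$ covered by Theorem 3.3, then Algorithm 1 with the fixed budget $\varepsilon^2=\sigma^2(m+2\sqrt{ma}+3a)$ satisfies*

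$$\|\mathbf D\hat{\mathbf x}-\mathbf y_0\|^2\le\sigma^2\big(80\Lambda(\ell_K)+8\sqrt{ma}+22a\big).$$

*Proof:* We follow the usual model-selection argument [28]. We have $\Pr(\chi_j^2>x)\le2^{j/2}\exp(-x/4)$, $\binom nj\le\exp\Lambda(j)$, and $\Lambda(j)\ge j$ for $j\le n$. A union bound then shows that, with probability at least $1-\exp(-a)$,

$$\|\mathbf P_A\mathbf e\|^2\le\sigma^2\big(10\Lambda(|A|)+4a\big)\quad\text{for all }A. \tag{6.2}$$

Let $\mathbf z$ attain $E_K(\mathbf y_0)$, and put $R=\|\mathbf D\hat{\mathbf x}-\mathbf y_0\|^2$. Let $A$ be the union of the supports of $\hat{\mathbf x}$ and $\mathbf z$. Then

$$R=E_K(\mathbf y_0)+f(\hat{\mathbf x})-f(\mathbf z)+2\langle\mathbf e,\mathbf D(\hat{\mathbf x}-\mathbf z)\rangle. \tag{6.3}$$

The last term is at most

$$\tfrac14\|\mathbf D(\hat{\mathbf x}-\mathbf z)\|^2+4\|\mathbf P_A\mathbf e\|^2\le\tfrac12\big(R+E_K(\mathbf y_0)\big)+4\|\mathbf P_A\mathbf e\|^2 .$$

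Using (6.2), subadditivity and the minimality in (6.1), we obtain for every available stage $\ell\ge K$

$$R\le3E_K(\mathbf y_0)+2\big(f(\mathbf x^\ell)-f(\mathbf z)\big)+\sigma^2\big(160\Lambda(\ell)+32a\big).$$

For (i), take $\ell=\ell_K$. Theorem 3.3 gives $f(\mathbf x^\ell)-f(\mathbf z)\le\sigma^2$.

For (ii), take $\ell=K$. By (5.1) and (6.2), $f(\mathbf x^K)-f(\mathbf z)\le300\big(E_K(\mathbf y_0)+\sigma^2(40\Lambda(K)+4a)\big)$.

For (iii), the chi-square bounds of [29] give $m-2\sqrt{ma}\le\|\mathbf e\|^2/\sigma^2\le m+2\sqrt{ma}+2a$, except with probability $2\exp(-a)$. Since $f(\mathbf z)=\|\mathbf e\|^2$, the algorithm halts by stage $\ell_K$, and $f(\hat{\mathbf x})-f(\mathbf z)\le\sigma^2(4\sqrt{ma}+3a)$. Bound the last term of (6.3) by $R/2+2\|\mathbf P_A\mathbf e\|^2$, and apply (6.2). □

Part (ii) is an oracle-like guarantee for the stagewise methods, and requires no knowledge of $K$. Adaptation at this rate was already known for the convex Slope estimator [30].

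## 7. CONCLUSION

Meeting an error budget in polynomial time costs a factor $1/(1-\delta s/(s-K))$ in cardinality. A stagewise thresholding algorithm attains this factor using only a lower isometry bound. For $s=\infty$ it is optimal unless P $=$ NP, and for finite $s/K$ it is optimal under Conjecture 4.3. The original stagewise SP and CoSaMP recover $K$-sparse vectors in $K$ iterations, and become near-oracle denoisers once the fixed budget is replaced by a penalty.

Three matters remain open. The lower bound for finite $s/K$ rests on an average-case conjecture. The best factor may be smaller when an upper isometry bound is also assumed. Finally, the polynomial running time of Algorithm 1 is large, and we have not tested it numerically.
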